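# SHARP RATES OF CONVERGENCE FOR A LANCZOS METHOD WHEN THE SKEW-SYMMETRIC PART IS UNBOUNDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L=M-N$ be a real linear operator with positive definite symmetric part $M$. The known error bounds for the Lanczos method of Concus, Golub and Widlund require $K=M^{-1}N$ to be bounded. Here $K$ need only be skew-adjoint in the energy inner product. The data are measured with a spectral weight $W$ which equals one on $[0,1]$, grows faster than any power, and has $\log W$ convex in $\log t$. For every such weight and every $k$, the largest error after $k$ steps, over all operators and normalized data, is determined to within an absolute constant factor. Sharper results hold for discrete spectra. If $\log W=\sigma(t^\alpha-1)_+$, $\alpha\ge1$, and $|K|$ has at most $(c+o(1))t^\nu$ spectral points below $t$, we find the asymptotically best possible bound for the logarithm of the error. The convergence is then at least linear if $\alpha=\nu$ and superlinear if $\alpha>\nu$. Exact arithmetic is assumed.

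## 1. Introduction.

This paper studies how fast the Lanczos method of Concus and Golub [7] and Widlund [20] solves

$$Lu=f \tag{1.1}$$

when the skew-symmetric part of $L$ is not dominated by the symmetric part. Write $L=M-N$, with $M$ symmetric and positive definite and $N$ skew-symmetric. We work in the real Hilbert space with inner product $(u,v)_M=(u,Mv)$. With $K=M^{-1}N$ and $v^{(0)}=M^{-1}f$, the equation becomes

$$(I-K)u=v^{(0)}. \tag{1.2}$$

Let $e^{(k)}$ be the error after $k$ steps from a zero initial guess. Widlund [20, § 3] proved that if $\|K\|_M\le\Lambda$, then for even $k$

$$\|e^{(k)}\|_M\le 2\sqrt{1+\Lambda^2}\,\exp\bigl(-k\operatorname{arcsinh}(1/\Lambda)\bigr)\|u\|_M , \tag{1.3}$$

and that the convergence is superlinear if $K$ is compact.

These hypotheses suit elliptic problems. They fail for an implicit time step of a transport or wave equation, where $K$ is unbounded. After discretization, $\Lambda$ grows as the mesh is refined, and (1.3) gives no bound uniform in the mesh size.

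We assume only that $K$ is skew-adjoint, so that (1.2) has a unique solution. Some condition on the data is then unavoidable. For $u-u'=f$ on the real line, with $f$ smooth and compactly supported, every iterate vanishes outside the support of $f$, while in general $u$ does not. We therefore measure the data by $\|v\|_W=\|W(|K|)v\|_M$, where $W$ is one of the admissible weights of § 2. Every vector in the domain of all powers of $K$ has finite norm for some admissible weight.

In § 3 we prove that

$$\frac12e^{-\Gamma_k}\le\sup_{K,\;v^{(0)}}\frac{\|e^{(k)}\|_M}{\|v^{(0)}\|_W}\le Ce^{-\Gamma_k},\qquad \Gamma_k=\int_0^k\operatorname{arcsinh}(1/a_s)\,ds. \tag{1.4}$$

Here $a_s$ is an explicit nondecreasing function determined by $W$, and $C$ is an absolute constant. Thus $a_s$ takes the place of $\Lambda$ at step $s$. For $\Lambda\ge1$, one choice of weight gives $a_s=\Lambda$ and recovers (1.3), apart from the constant. Our $C$ is large, so nothing is gained when only a bound for the norm of $K$ is known. For analytic data, $\log W=\sigma(t-1)_+$, the worst error has the exact order $k^{-2\sigma/\pi}$.

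In § 4 we give a counterpart of the superlinear convergence theorem. If $K$ has a compact resolvent, $W$ is finite and $\Gamma_k\to\infty$, the error decays faster than every power of $e^{-\Gamma_k}$. For $\log W=\sigma(t^\alpha-1)_+$, $\alpha\ge1$, and spectra obeying a bound of Weyl type, we find the best exponent, including its constant. Model problems are discussed in § 5.

For bounded $K$, the estimate (1.3) was sharpened by Eisenstat [9]; see also Szyld and Widlund [18]. The method and its minimal residual companion, due to Rapoport [17], have recently been studied in [10], [11] and [15]. For unbounded operators and quasi-analytic data, Caruso and Michelangeli [5], [6] proved convergence of the conjugate gradient method and Krylov solvability of self-adjoint and skew-adjoint equations, without rates.

The polynomial problem behind (1.4) is a quantitative form of Bernstein's approximation problem; see Lubinsky [14]. Kononova [12], completing work of Mergelyan, estimated the error in that problem on the logarithmic scale, whereas (1.4) determines the error itself. Fine estimates for regular weights, with constants depending on the weight, are developed by Levin and Lubinsky [13]. Beckermann and Helart [1] obtained a universal constant for a different class of weights, given by potentials of measures lying to one side of an interval.

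We borrow the representation of equilibrium measures of Buyarov and Rakhmanov [4], and Totik's device [19] of placing zeros at centers of mass. What makes the constant absolute is a change of variable in which all our measures satisfy the same local inequality. In § 4 we use the constrained equilibrium idea of Rakhmanov [16] and Dragnev and Saff [8], which Beckermann and Kuijlaars [2] applied to conjugate gradients. Qualitative results on weighted approximation on discrete sets are given by Borichev and Sodin [3].

## 2. The algorithm and the classes of data.

Let $v^{(0)}$ belong to the domain of every power of $K$. Starting from $u^{(-1)}=u^{(0)}=0$ and $\omega_1=1$, the method computes

$$v^{(k)}=v^{(0)}-(I-K)u^{(k)},\qquad u^{(k+1)}=u^{(k-1)}+\omega_{k+1}\bigl(v^{(k)}+u^{(k)}-u^{(k-1)}\bigr),$$

where $\omega_{k+1}^{-1}=1+\|v^{(k)}\|_M^2/(\omega_k\|v^{(k-1)}\|_M^2)$ for $k\ge1$. If $v^{(k)}=0$, all later iterates are taken equal to $u$. Let $S^{(k)}$ be the span of $v^{(0)},\dots,K^{k-1}v^{(0)}$. It is shown in [20, § 2] that

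$$u^{(k)}\in S^{(k)},\qquad (z,v^{(k)})_M=0\quad\text{for all } z\in S^{(k)}. \tag{2.1}$$

The derivation uses only the skew-symmetry of $K$ on these finite-dimensional spaces, and so applies here.

Put $e^{(k)}=u-u^{(k)}$, and let $P$ be a real polynomial of degree at most $k$ with $P(1)=1$. Then $e^{(k)}-P(K)u\in S^{(k)}$. A variant of Widlund's Galerkin argument gives

$$\|e^{(k)}\|_M^2=(e^{(k)},(I-K)e^{(k)})_M=(P(K)u,(I-K)e^{(k)})_M=((I+K)P(K)u,e^{(k)})_M .$$

Since $\|(I+K)z\|_M=\|(I-K)z\|_M$, we obtain

$$\|e^{(k)}\|_M\le\|P(K)v^{(0)}\|_M. \tag{2.2}$$

The minimum of the right-hand side is the residual norm of Rapoport's method. All our upper bounds therefore hold for that residual as well.

We call $W=e^Q$ *admissible* if

$$Q(t)=\int_0^{|t|}h(\tau)\,\frac{d\tau}{\tau},$$

where $h:[0,\infty)\to[0,\infty]$ is nondecreasing, vanishes on $[0,1)$, and tends to infinity. The value $+\infty$ is allowed, and we put $\Lambda=\sup\{\tau:h(\tau)<\infty\}\in[1,\infty]$.

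In the complexified space, $iK$ is self-adjoint. The spectral measure $E_v$ of a real vector $v$ is even, and we define

$$\|v\|_W^2=\int W^2\,dE_v,\qquad \varepsilon_k(K,W)=\sup\{\|e^{(k)}\|_M:\|v^{(0)}\|_W\le1\}.$$

A vector of finite norm lies in the domain of every power of $K$. Conversely, if $v\ne0$ lies in all these domains, put $m_j=\max(1,\|K^jv\|_M/\|v\|_M)$. Then $W(t)=\sup_{j\ge0}|t|^j/((j+1)m_j)$ is admissible and $\|v\|_W^2\le(\pi^2/6)\|v\|_M^2$.

Let $\Sigma$ be the spectrum of $|K|$. If $p$ is an even real polynomial of degree at most $k$ with $p(i)=1$, then (2.2) with $P(\lambda)=p(i\lambda)$ gives

$$\varepsilon_k(K,W)\le\sup_{t\in\Sigma}|p(t)|/W(t). \tag{2.3}$$

For lower bounds we use that each $z\in S^{(k)}$ determines a complex polynomial $p$ of degree at most $k$ with $p(i)=1$ and $u-z=p(iK)u$. Hence

$$\|u-z\|_M^2=\int\frac{|p(t)|^2}{1+t^2}\,dE_{v^{(0)}}(t). \tag{2.4}$$

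The quantities $a_s$ in (1.4) are the Mhaskar–Rakhmanov–Saff numbers of the weight (see [14]):

$$n(a)=\frac2\pi\int_0^{\pi/2}h(a\sin\theta)\,d\theta,\qquad a_s=\inf\{a\ge1:n(a)\ge s\}. \tag{2.5}$$

Let $g_b$ be the Green function of the complement of $[-b,b]$ with pole at infinity,

$$g_b(z)=\int_0^b\log\Bigl|1-\frac{z^2}{\xi^2}\Bigr|\frac{d\xi}{\pi\sqrt{b^2-\xi^2}}.$$

It vanishes on $[-b,b]$, equals $\operatorname{arccosh}(t/b)$ for $t>b$, and satisfies $g_b(i)=\operatorname{arcsinh}(1/b)$. We claim that

$$Q(t)=\int_0^\infty g_{a_s}(t)\,ds\qquad\text{for real } t. \tag{2.6}$$

For $|t|\le\Lambda$ and $b\le\Lambda$ we have

$$Q(t)=\int_{\tau<|t|}\log\frac{|t|}{\tau}\,dh(\tau),\qquad n(b)=\frac2\pi\int_{\tau<b}\arccos\frac\tau b\,dh(\tau). \tag{2.7}$$

Moreover, for $t>\tau$,

$$\log\frac t\tau=\int_\tau^t g_b(t)\,\frac{2\tau\,db}{\pi b\sqrt{b^2-\tau^2}},$$

since both sides vanish at $t=\tau$ and have derivative $1/t$. Thus $Q(t)=\int_{b<|t|} g_b(t)\,dn(b)$, which is (2.6). For $|t|>\Lambda$ both sides of (2.6) are infinite, because $a_s\le\Lambda$.

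It follows that the function $U_k=\int_0^kg_{a_s}\,ds$ satisfies

$$U_k\le Q\ \text{ on }\mathbb R,\qquad U_k=Q\ \text{ on }[-a_k,a_k],\qquad U_k(i)=\Gamma_k. \tag{2.8}$$

It is continuous, harmonic off $[-a_k,a_k]$, and equal to $k\log|z|+O(1)$ at infinity.

If $W=1$ on $[0,\Lambda]$ and $W=\infty$ beyond, then $a_s=\Lambda$. Our other main example is

$$W_{\alpha,\sigma}(t)=\exp\bigl(\sigma(|t|^\alpha-1)_+\bigr),\qquad \alpha\ge1,\ \sigma>0.$$

Put $\beta_r=\int_0^1x^{r-1}(1-x^2)^{-1/2}dx$, so that $r\beta_r\beta_{r+1}=\pi/2$. Then (2.5) gives $a_s=\sqrt{1+(\pi s/2\sigma)^2}$ for $\alpha=1$, and $a_s\sim(\beta_\alpha s/\sigma)^{1/\alpha}$ in general. Consequently

$$\Gamma_k=\frac{2\sigma}{\pi}\log k+O(1)\quad(\alpha=1),\qquad \Gamma_k\sim\frac{\alpha}{\alpha-1}\Bigl(\frac{\sigma}{\beta_\alpha}\Bigr)^{1/\alpha}k^{1-1/\alpha}\quad(\alpha>1). \tag{2.9}$$

## 3. Results on convergence.

We begin with the estimate which requires no information on the spectrum.

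**Theorem 1.** *There is an absolute constant $C$ such that, for every admissible $W$, every skew-adjoint $K$ and every $k\ge1$,*

$$\varepsilon_k(K,W)\le Ce^{-\Gamma_k}.$$

*For $M=I$ and $K=d/dx$ in $L^2(\mathbb R)$, there is a vector $v^{(0)}$, depending on $W$ and $k$, such that $\|v^{(0)}\|_W=1$ and $\|u-z\|_M\ge\frac12e^{-\Gamma_k}$ for all $z\in S^{(k)}$.*

By (2.3), the upper bound follows once we find an even real polynomial of degree at most $k$ with

$$p(i)=1,\qquad |p(t)|\le Ce^{-\Gamma_k}W(t)\quad\text{for all real } t. \tag{3.1}$$

We obtain it by discretizing the measure whose potential is $U_k$. The hypothesis of the next lemma is a local form of Muckenhoupt's $A_1$ condition.

**Lemma.** *Let $w>0$ be a density on $\mathbb R$ with integer total mass $m$ and finite first absolute moment. Suppose that, for some $A\ge1$,*

$$\int_Jw\le A\,|J|\operatorname*{ess\,inf}_Jw\qquad\text{for all intervals } J \text{ with } |J|\le4. \tag{3.2}$$

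*Divide $\mathbb R$ into $m$ consecutive intervals of mass one, let $y_j$ be their centers of mass, and put $\lambda=w\,dx-\sum_j\delta_{y_j}$. Then, with $C_A$ depending only on $A$,*

$$-\int\log|\sinh(x-y)|\,d\lambda(x)\le C_A\qquad\text{for all real } y, \tag{3.3}$$

$$\int\log\cosh(x-y)\,d\lambda(x)\le4\qquad\text{if }\int_{y-1}^yw>1. \tag{3.4}$$

*Proof.* We may take $y=0$. Let $\Psi(r)=\int(r-x)_+\,d\lambda(x)$. On each of the $m$ intervals, $\lambda$ has zero mass and zero first moment. Hence $\Psi$ vanishes at the division points, $|\Psi'|\le1$, and $\Psi\ge0$ by Jensen's inequality. In particular, $\Psi(r)$ is at most the distance from $r$ to any division point.

If $\phi$ is Lipschitz and $\phi'$ has bounded variation, then $\phi(x)$ differs from $\int[(r-x)_+-r_+]\,d\phi'(r)$ by an affine function. By Fubini's theorem,

$$\int\phi\,d\lambda=\int\Psi\,d\phi'. \tag{3.5}$$

Under the hypothesis of (3.4), there is a division point in $[-1,0]$, so $\Psi(r)\le1+|r|$. By (3.5), the integral in (3.4) is at most $\int(1+|r|)(\cosh r)^{-2}dr=2+2\log2<4$.

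To prove (3.3), put $F(r)=\int_{-r}^rw$. For $r\le1$, (3.2) gives

$$w\ge F(2r)/(4Ar)\quad\text{a.e. on }[-2r,2r]. \tag{3.6}$$

Integrating over $r<|x|<2r$, we find $F(r)\le2^{-\gamma}F(2r)$, where $2^{-\gamma}=1-1/(2A)$. Therefore

$$F(r)\le2(r/r')^\gamma F(r'),\qquad 0<r\le r'\le1. \tag{3.7}$$

Let $\delta=1$ if $F(1)\le4A$, and otherwise define $\delta$ by $F(\delta)=4A$. For $\delta<r<1$, the interval $[r,r+4Ar/F(r)]$ lies in $[r,2r]$. By (3.6) its mass exceeds one, so it contains a division point. The same holds for its reflection in the origin. With (3.7), this gives

$$\Psi(\pm r)\le4Ar/F(r)\le2r(\delta/r)^\gamma,\qquad\delta<r<1. \tag{3.8}$$

Now write $-\log|\sinh x|=\phi(x)+\psi(x)$, where $\phi(x)=-\log\sinh\max(|x|,\delta)$. The function $\psi$ is nonnegative and supported in $[-\delta,\delta]$. By (3.7) and the inequality $\coth r\le2/r$ on $(0,1]$,

$$\int\psi\,d\lambda\le\int\psi w=\int_0^\delta F(r)\coth r\,dr\le16A/\gamma .$$

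By (3.5),

$$\int\phi\,d\lambda=\sum_\pm\Bigl(\int_\delta^\infty\frac{\Psi(\pm r)}{\sinh^2r}\,dr-\Psi(\pm\delta)\coth\delta\Bigr).$$

For each sign, the range $\delta<r<1$ contributes at most $2/\gamma$, by (3.8). For $r>1$ we use $\Psi(\pm r)\le\Psi(\pm\delta)+r$. The integrals of $1/\sinh^2r$ and $r/\sinh^2r$ over $(1,\infty)$ are both less than one, while $\coth\delta>1$. Each term of the sum is thus at most $2/\gamma+1$, and (3.3) holds with $C_A=(16A+4)/\gamma+2$. ∎

*Proof of Theorem 1.* Since $\Gamma_k\le\Gamma_{k-1}+1$, it suffices to prove (3.1) for $k=2m$. If $\Gamma_k<16$ we take $p=1$. Assume then that $\Gamma_k\ge16$, and put $a=a_k$. We have

$$U_k(z)=\int_0^a\log\Bigl|1-\frac{z^2}{\xi^2}\Bigr|\rho(\xi)\,d\xi,\qquad \rho(\xi)=\int_{0<s<k,\ a_s>\xi}\frac{ds}{\pi\sqrt{a_s^2-\xi^2}}, \tag{3.9}$$

and $\rho$ has mass $m$. Introduce the variable $x=x(\xi)$ by

$$\xi^{-2}=a^{-2}+e^{-2x},\qquad \frac{d\xi}{\xi}=\frac{dx}{1+e^{2x}/a^2}.$$

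This maps $(0,a)$ onto $\mathbb R$. Define $w$ by $w\,dx=\rho\,d\xi$. For $\xi<b\le a$ we have $|x|\le|\log\xi|+|\log(1-\xi^2/b^2)|$. Since $1\le a_s\le a$, the first absolute moment of $w$ is finite.

We next verify (3.2) with an absolute constant. The map $s\mapsto a_s$ carries Lebesgue measure on $(0,k)$ to the measure $dn$ on $[1,a)$ plus a mass $k-n(a)\ge0$ at $a$. The substitution $b\mapsto b^{-2}$ gives

$$\int_{\max(\tau,\xi)}^a\frac{2\tau\,db}{b\sqrt{(b^2-\tau^2)(b^2-\xi^2)}}=\frac1\xi Z\bigl(x(\xi)-x(\tau)\bigr),\qquad Z(x)=\log\coth\frac{|x|}{2}.$$

Together with (2.7) and (3.9), this yields

$$w(x)=\frac1{1+e^{2x}/a^2}\Bigl(\frac1{\pi^2}\int_{[1,a)}Z(x-x(\tau))\,dh(\tau)+\frac{k-n(a)}{\pi a}\,e^x\Bigr). \tag{3.10}$$

The function $Z$ satisfies (3.2). Indeed, let $|J|\le4$ and $R=\sup_J|x|$. If $R>5$, then $J$ lies in $|x|\ge1$, where $Z(x)e^{|x|}$ is bounded above and below by positive constants. If $R\le5$, then $Z(x)\le Z(R)+\log(R/|x|)$ on $J$, because $x\coth(x/2)$ increases for $x>0$. The mean of $\log(R/|x|)$ over $J$ is at most $2$, and $\inf_JZ=Z(R)\ge Z(5)$. This proves the claim for $Z$.

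The function $e^x$ also satisfies (3.2). Translations and positive superpositions preserve (3.2) with the same constant, and the first factor in (3.10) varies by a factor of at most $e^8$ on $J$. Hence $w$ satisfies (3.2) with an absolute constant $A$.

Let $\xi_j\in(0,a)$ correspond to the points $y_j$ of the lemma, and put $p_0(z)=\prod_{j=1}^m(1-z^2/\xi_j^2)$. If $0<t<a$ and $y=x(t)$, then

$$|1-t^2/\xi^2|=2t^2e^{-x-y}|\sinh(x-y)|.$$

Since $\lambda$ annihilates affine functions of $x$, (3.3) states that $\log|p_0(t)|-U_k(t)\le C_A$. By symmetry, continuity and the maximum principle, this holds in the whole plane. By (2.8),

$$|p_0(t)|\le e^{C_A}W(t)\quad\text{for all real } t. \tag{3.11}$$

To estimate $p_0(i)$, define $y_0$ by $e^{-2y_0}=1+a^{-2}$. Then $1+\xi^{-2}=2e^{-x-y_0}\cosh(x-y_0)$, and so

$$\Gamma_k-\log p_0(i)=\int\log\cosh(x-y_0)\,d\lambda(x).$$

The interval $[y_0-1,y_0]$ corresponds to a $\xi$-interval containing $[e^{-1},3^{-1/2}]$, whose length exceeds $1/5$. For $\xi<1$, (3.9) gives $\rho(\xi)\ge\pi^{-1}\int_0^kds/a_s\ge\Gamma_k/\pi$. The interval therefore has mass greater than $16/(5\pi)>1$, and (3.4) gives $p_0(i)\ge e^{\Gamma_k-4}$. In view of (3.11), the polynomial $p=p_0/p_0(i)$ satisfies (3.1).

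For the lower bound, let $k\ge1$ be arbitrary and $a=a_k$. Let $\chi$ be the harmonic measure at $i$ of the complement of $[-a,a]$ in the extended plane. It is even and absolutely continuous. Using the Fourier transform, we choose a real $v^{(0)}$ with $dE_{v^{(0)}}=W^{-2}d\chi$, so that $\|v^{(0)}\|_W=1$.

Let $p$ have degree at most $k$ and $p(i)=1$. Then $\log|p|-U_k$ is subharmonic and bounded above off $[-a,a]$, and (2.8) gives

$$\int(\log|p|-Q)\,d\chi\ge-\Gamma_k .$$

Let $H$ be the bounded harmonic function off $[-a,a]$ with boundary values $\log(1+t^2)$. Since $H\le\log(1+a^2)$, we have $H(t)\le\log(1+t^2)$ on the entire real axis. By the Poisson formula for the half-plane,

$$\int\log(1+t^2)\,d\chi=H(i)\le\frac1\pi\int_{\mathbb R}\frac{\log(1+t^2)}{1+t^2}\,dt=\log4.$$

Jensen's inequality, applied to (2.4), now gives $\|u-z\|_M^2\ge\frac14e^{-2\Gamma_k}$. ∎

Applying the Poisson formula to each $g_b$ in (2.6), we find

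$$\lim_{k\to\infty}\Gamma_k=\frac1\pi\int_{\mathbb R}\frac{Q(t)}{1+t^2}\,dt.$$

Thus $\varepsilon_k(K,W)\to0$ for every $K$ if and only if this integral diverges. This is the classical condition in Bernstein's problem [14].

## 4. Results for a discrete spectrum.

We now assume that $\Sigma$ consists of points $0\le\mu_1<\mu_2<\cdots$ tending to infinity. This holds if $K$ is unbounded and has a compact resolvent. Let $\ell(t)$ be the number of $\mu_j\le t$; multiplicities are not counted. For $\xi\ge0$ we write

$$q_\xi(t)=\frac{\xi^2-t^2}{1+\xi^2}.$$

Then $q_\xi(i)=1$. For fixed $t\ge0$, the quantity $|q_\xi(t)|$ decreases in $\xi$ for $\xi<t$ and increases for $\xi>t$.

**Theorem 2.** *Let $\Sigma$ be discrete as above, and let $W$ be admissible and everywhere finite, with $\Gamma_k\to\infty$. Then $\Gamma_k^{-1}\log\varepsilon_k(K,W)\to-\infty$.*

*Proof.* As in [20], we annihilate finitely many eigenvalues. Fix $T\ge1$, and put $l=\ell(T)$ and $X=\sqrt{1+T^2}$. Let $W^*$ be the admissible weight with $h^*(\tau)=(h(X\tau)-2l)_+$ for $\tau\ge1$, and mark its associated quantities by a star. For large $t$, the difference $Q^*(t/X)+2l\log t-Q(t)$ is constant. Hence $t^{2l}W^*(t/X)/W(t)$ is bounded for $t\ge T$.

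Let $p$ satisfy (3.1) for the weight $W^*$ and the degree $k-2l$. Using the polynomial $p\bigl(\sqrt{t^2-T^2}/X\bigr)\prod_{j\le l}q_{\mu_j}(t)$ in (2.3), we obtain

$$\log\varepsilon_k\le-\Gamma^*_{k-2l}+O(1).$$

With $D=2l+h(X)$, we have $h^*(\tau)\ge h(X\tau)-D$ for all $\tau\ge0$. Thus $n^*(b)\ge n(Xb)-D$, and $a_s^*\le\max(1,a_{s+D}/X)$. Since $W$ is finite, $a_s\to\infty$. Since also $\Gamma_k\to\infty$, it follows that $\liminf\Gamma^*_{k-2l}/\Gamma_k\ge X$. As $X$ can be arbitrarily large, the theorem follows. ∎

More can be said when the growth of $\ell$ is known. Given $c,\nu,\sigma>0$ and $\alpha\ge1$, and with $\Gamma_k$ as in (2.9), define

$$R_k=\begin{cases}\dfrac{\nu-1}{\nu}\,(2c\nu\beta_\nu)^{-1/(\nu-1)}\,\Gamma_k^{\nu/(\nu-1)},&\alpha<\nu,\\[2mm] k\operatorname{arctanh}\kappa,&\alpha=\nu,\\[1mm] \sigma\,\bigl(k/(2c)\bigr)^{\alpha/\nu},&\alpha>\nu.\end{cases} \tag{4.1}$$

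In the middle case, $\kappa\in(0,1)$ is determined by $\pi cF_1(\kappa)=\sigma F_2(\kappa)$, where

$$F_1(\kappa)=\int_0^{\pi/2}\frac{\sin^{\nu-1}\theta\,d\theta}{\sqrt{1-\kappa^2\sin^2\theta}},\qquad F_2(\kappa)=\int_0^{\pi/2}\frac{d\theta}{(\cos^2\theta+\kappa^2\sin^2\theta)^{\nu/2}} .$$

For $\nu\ge1$ the ratio $F_1/F_2$ increases strictly from $0$ to $\infty$. Hence $\kappa$ is unique and depends continuously on $c$ and $\sigma$.

**Theorem 3.** *Let $c,\nu,\sigma>0$ and $\alpha\ge1$. If $\Sigma$ is discrete and $\limsup_{t\to\infty}\ell(t)/t^\nu\le c$, then*

$$\limsup_{k\to\infty}R_k^{-1}\log\varepsilon_k(K,W_{\alpha,\sigma})\le-1 .$$

*If, in addition, $\Sigma$ contains the points $(j/c)^{1/\nu}$, $j\ge1$, then the limit exists and equals $-1$. This remains true if $u^{(k)}$ is replaced by the best approximation to $u$ from $S^{(k)}$.*

*Proof.* Write $W=W_{\alpha,\sigma}$. Constants below may depend on the parameters and on $\Sigma$, but not on the degree.

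*Step 1: a lower bound by interpolation.* Let $\zeta_1<\dots<\zeta_r$ be positive points of $\Sigma$, with $2r>k$. Choose a real $v^{(0)}$ whose spectral measure has mass $W(\zeta_j)^{-2}/(2r)$ at each of the points $\pm\zeta_j$. Then $\|v^{(0)}\|_W=1$. If $p$ has degree at most $k$ and $p(i)=1$, Lagrange's formula gives

$$1\le\sum_{l,\pm}|p(\pm\zeta_l)|\,\frac{\sqrt{1+\zeta_l^2}}{2\zeta_l}\prod_{j\ne l}|q_{\zeta_j}(\zeta_l)|^{-1}.$$

Suppose that $r$ and $\zeta_r$ are bounded by a power of $k$. Then (2.4) shows that, for every $z\in S^{(k)}$,

$$\log\|u-z\|_M\ge\min_l\Bigl(\sum_{j\ne l}\log|q_{\zeta_j}(\zeta_l)|-Q(\zeta_l)\Bigr)-O(\log k). \tag{4.2}$$

*Step 2: the case $\alpha>\nu$.* Let $m=\lfloor k/2\rfloor$ and $p=\prod_{j\le m}q_{\mu_j}$. For $t\ge\mu_{m+1}$,

$$\log|p(t)|\le\sum_{\mu_j\le t}\log\frac{1+t^2}{1+\mu_j^2}=\int_0^t\frac{2\tau\,\ell(\tau)}{1+\tau^2}\,d\tau=O(t^\nu).$$

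Since $\mu_{m+1}^\nu\ge(1+o(1))m/c$, the upper bound follows from (2.3).

For the lower bound, take $\zeta_j=(j/c)^{1/\nu}$, $j\le m+1$, in (4.2). Each logarithm in the sum is $O(\log k)$. The right-hand side is therefore at least $-\sigma\zeta_{m+1}^\alpha-O(k\log k)=-(1+o(1))R_k$.

*Step 3: comparison potentials for $\alpha\le\nu$.* Fix $c',\sigma'>0$, and let $R_k'$ be (4.1) with these parameters. We shall choose smooth functions $1\le T_s<b_s$ of $s\ge s_0$, with positive derivatives, such that $T_s\to\infty$ and $b_s=O(s)$.

Let $G_s$ be the Green function of the complement of $\{t\in\mathbb R:T_s\le|t|\le b_s\}$, with pole at infinity, and put

$$D_s(t)=\frac{t}{\sqrt{|(t^2-T_s^2)(t^2-b_s^2)|}}.$$

The substitution $z\mapsto\sqrt{z^2-T_s^2}$ reduces $G_s$ to the Green function of an interval. It shows that $G_s'=D_s$ for $t>b_s$, and that

$$G_s(i)=\operatorname{arcsinh}\sqrt{\frac{1+T_s^2}{b_s^2-T_s^2}},\qquad G_s(z)-G_s(i)=\frac1\pi\int_{T_s}^{b_s}\log|q_\xi(z)|\,D_s(\xi)\,d\xi. \tag{4.3}$$

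The density $D_s/\pi$ has mass $1/2$ on $(T_s,b_s)$. With $s\ge s_0$ understood, define

$$\widetilde Q(t)=\int_{b_s<t}G_s(t)\,ds,\qquad\widetilde\rho(t)=\frac1\pi\int_{T_s<t<b_s}D_s(t)\,ds.$$

The function $\widetilde\rho$ is locally bounded, since its integrand has only inverse square root singularities in $s$. We claim that $T_s$ and $b_s$ can be chosen so that

$$\widetilde Q(t)\sim\sigma't^\alpha,\qquad\widetilde\rho(t)\sim c'\nu t^{\nu-1},\qquad\int_{s_0}^kG_s(i)\,ds\sim R_k'. \tag{4.4}$$

If $\alpha=\nu$, let $\kappa$ correspond to $c'$ and $\sigma'$. Put $B=\sigma'/F_1(\kappa)=\pi c'/F_2(\kappa)$, $b_s=(s/B)^{1/\nu}$ and $T_s=\kappa b_s$. Substituting $b_s=tx$, we find

$$\widetilde Q'(t)\sim B\nu t^{\nu-1}\int_0^1\frac{x^{\nu-1}dx}{\sqrt{(1-x^2)(1-\kappa^2x^2)}},\qquad \widetilde\rho(t)\sim\frac{B\nu t^{\nu-1}}{\pi}\int_1^{1/\kappa}\frac{x^{\nu-1}dx}{\sqrt{(x^2-1)(1-\kappa^2x^2)}}.$$

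The first integral is $F_1(\kappa)$. The substitution $x^{-2}=\cos^2\theta+\kappa^2\sin^2\theta$ shows that the second is $F_2(\kappa)$. Since $G_s(i)\to\operatorname{arctanh}\kappa$, we obtain (4.4).

If $\alpha<\nu$, put $B=2c'\nu\beta_\nu$ and

$$b_s=(\beta_\alpha s/\sigma')^{1/\alpha},\qquad BT_s^{\nu-1}=\int_1^s\frac{dr}{b_r}.$$

The last integral is $O(b_s^{\alpha-1}\log b_s)$, so $T_s=o(b_s)$. We can therefore choose $s_0$ so that $1\le T_s<b_s$ for $s\ge s_0$. It also follows that

$$\widetilde Q'(t)\sim\int_{b_s<t}\frac{ds}{\sqrt{t^2-b_s^2}}\sim\sigma'\alpha t^{\alpha-1}.$$

To evaluate $\widetilde\rho$, fix $X\ge2$. Where $b_s\le Xt$ we have $T_s=o(t)$, and this range contributes $O(t^{\alpha-1})=o(t^{\nu-1})$. Where $b_s>Xt$ we have $\sqrt{b_s^2-t^2}=b_s(1+O(X^{-2}))$. There $ds/b_s=B\,d(T_s^{\nu-1})$, and $T_s$ runs from $o(t)$ to $t$. This range contributes

$$\bigl(1+O(X^{-2})+o(1)\bigr)\,\frac{B(\nu-1)\beta_{\nu-1}}{\pi}\,t^{\nu-1}.$$

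The fraction equals $c'\nu$. Letting $X\to\infty$ proves the second relation in (4.4). Finally $G_s(i)\sim T_s/b_s$, and hence

$$\int_{s_0}^kG_s(i)\,ds\sim\frac{\nu-1}{\nu}BT_k^\nu\sim R_k'.$$

*Step 4: discretization.* For an integer $m\ge2$, let $s_1=s_0+2m$ and $V=\int_{s_0}^{s_1}G_s\,ds$. Let $\rho_m$ be defined like $\widetilde\rho$, with $s$ restricted to $[s_0,s_1]$. Its mass is $m$. Since $T_s$ and $b_s$ increase,

$$\begin{gathered}V\le\widetilde Q\ \text{ for } t\ge T_{s_1},\qquad V\ge\widetilde Q\ \text{ for } 0\le t\le b_{s_1},\\ \rho_m\le\widetilde\rho,\ \text{ with equality for } t<T_{s_1}.\end{gathered} \tag{4.5}$$

Let $T_{s_0}=\xi_0<\dots<\xi_m=b_{s_1}$ divide the support of $\rho_m$ into intervals $J_j=[\xi_{j-1},\xi_j]$ of mass one. We claim that, for any points $\zeta_j\in J_j$ and any $t\in J_l$,

$$\sum_{|j-l|\ge2}\log|q_{\zeta_j}(t)|=V(t)-V(i)+O(\log m). \tag{4.6}$$

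Put $\Phi_j=\int_{J_j}\log|q_\xi(t)|\,\rho_m(\xi)\,d\xi$. By (4.3), $\sum_j\Phi_j=V(t)-V(i)$. Both $\xi_m$ and $\sup\rho_m$ are bounded by powers of $m$, and so is each $1/|J_j|$. Hence every $\Phi_j$, and every term on the left of (4.6), is $O(\log m)$. For $1<j<m$ and $|j-l|\ge2$, the monotonicity of $|q_\xi(t)|$ in $\xi$ places $\log|q_{\zeta_j}(t)|$ between $\Phi_{j-1}$ and $\Phi_{j+1}$. Summing separately over $j<l$ and $j>l$ leaves only a bounded number of unmatched terms, which proves (4.6).

*Step 5: the upper bound.* Take $c'>c$ and $\sigma'<\sigma$, and let $p_0=\prod_{j=1}^mq_{\xi_j}$. By (4.6),

$$\log|p_0|\le V-V(i)+O(\log m)$$

for $\xi_0\le|t|\le\xi_m$. By the maximum principle this holds everywhere.

By (4.4), there is an integer $j_0\ge0$ with $\ell(t)\le j_0+\int_0^t\widetilde\rho$ for all $t$. If $j\ge1$ and $\mu_{j+j_0}<T_{s_1}$, then (4.5) shows that $j\le m$ and $\xi_j\le\mu_{j+j_0}$. For each such $j$, replace the factor $q_{\xi_j}$ of $p_0$ by $q_{\mu_{j+j_0}}$. This does not increase its modulus for $t\ge T_{s_1}$. Then multiply by $\prod_{j\le j_0}q_{\mu_j}$.

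The resulting polynomial $p$ has degree $2m+2j_0$, satisfies $p(i)=1$, and vanishes at all points of $\Sigma$ below $T_{s_1}$. For $t\ge T_{s_1}$, (4.4) and (4.5) give

$$\log|p(t)|\le\widetilde Q(t)+j_0\log(1+t^2)-V(i)+O(\log m)\le Q(t)-V(i)+O(\log m).$$

Take $m=\lfloor k/2\rfloor-j_0$. Since $\log k=o(R_k')$, (2.3) and (4.4) give $\log\varepsilon_k\le-(1+o(1))R_k'$. The limit of $R_k'/R_k$ tends to one as $(c',\sigma')\to(c,\sigma)$, and the upper bound follows.

*Step 6: the lower bound.* Take $c'<c$ and $\sigma'>\sigma$. Then $\rho_m\le\widetilde\rho\le c\nu t^{\nu-1}$ for $t\ge t_0$, with $t_0$ independent of $m$. Fix an integer $j_0>\int_0^{t_0}\widetilde\rho$. For $j>j_0$ we have $\xi_{j-1}\ge t_0$, and therefore $c(\xi_j^\nu-\xi_{j-1}^\nu)\ge1$. Thus $(\xi_{j-1},\xi_j]$ contains a point $\zeta_j\in\Sigma$ for which $c\zeta_j^\nu$ is an integer. These points are separated by at least a negative power of $m$.

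Take $m=\lfloor k/2\rfloor+j_0+1$, and apply (4.2) to the nodes $\zeta_j$, $j_0<j\le m$. The sum there differs from the sum in (4.6) by a bounded number of terms, each $O(\log m)$. By (4.4) and (4.5), $V(\zeta_l)\ge\widetilde Q(\zeta_l)\ge Q(\zeta_l)-O(1)$. Hence, for every $z\in S^{(k)}$,

$$\log\|u-z\|_M\ge-V(i)-O(\log k)=-(1+o(1))R_k' .$$

Letting $(c',\sigma')\to(c,\sigma)$ completes the proof. ∎

## 5. Model problems.

We evaluate the estimates for analytic data, $W=W_{1,\sigma}$. No numerical experiments are reported. Consider first

$$u-\partial_xu=f, \tag{5.1}$$

for which $M=I$ and $K=\partial_x$. The norm $\|f\|_W$ is finite when $f$ belongs to the Hardy space $H^2$ of the strip $|\operatorname{Im}x|<\sigma$. On the real line, Theorem 1 and (2.9) show that $\varepsilon_k$ lies between two positive multiples of $k^{-2\sigma/\pi}$, with constants depending only on $\sigma$.

Now replace $\partial_x$ by a centered difference with mesh size $\Delta x\le1$, and obtain the data by truncating the Fourier transform of $f$ to $|t|<\pi/\Delta x$. The symbol satisfies $|\sin(t\Delta x)|/\Delta x\le\min(|t|,1/\Delta x)$. We may therefore set the weight equal to $+\infty$ beyond $1/\Delta x$, which replaces $a_s$ by $\min(a_s,1/\Delta x)$. Theorem 1 gives

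$$\|e^{(k)}\|_M\le C\exp\Bigl(-\int_0^k\operatorname{arcsinh}\max(1/a_s,\Delta x)\,ds\Bigr)\|f\|_W .$$

This bound has the linear rate of (1.3) on each fixed mesh. Unlike (1.3), it is also $O(k^{-2\sigma/\pi})$ uniformly in the mesh size.

If (5.1) is posed with period $2\pi$, then $\Sigma$ is the set of nonnegative integers, and both parts of Theorem 3 apply with $\alpha=\nu=c=1$. Although $K$ is unbounded, the convergence is linear:

$$\lim_{k\to\infty}\varepsilon_k^{1/k}=\sqrt{\frac{1-\kappa}{1+\kappa}}.$$

Here $F_1$ and $F_2$ are the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$, and their ratio is $\sigma/\pi$. For $\sigma=\pi$ we have $\kappa=1/\sqrt2$, and the limit is $\sqrt2-1$.

Finally, consider a backward Euler step of unit length for the wave equation in a bounded plane region $\Omega$, with Dirichlet conditions and the energy inner product. The $\mu_j$ are the square roots of the eigenvalues of the negative Laplacian. By Weyl's law, the first part of Theorem 3 applies with $\nu=2$ and $c=|\Omega|/(4\pi)$, and it gives

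$$\varepsilon_k\le\exp\Bigl(-(1+o(1))\,\frac{2\sigma^2}{\pi|\Omega|}\,\log^2k\Bigr).$$

We do not claim equality for a particular region, since multiple or clustered eigenvalues may make the convergence faster.
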